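# Semiparametric Estimation of Long-Range Dependence under Gaussian Noise with Unknown Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the fractional differencing parameter $d$ of a signal observed with additive Gaussian noise whose spectrum is unknown and whose memory $\delta$ may exceed $d$. The spectral density of the data does not determine $d$ in this problem. We replace the periodogram in the Gaussian semiparametric objective function by the squared norm of a smoothed cross-periodogram between the series and nonlinear functions of its own differences. For a linear signal with scalar innovations, $d$ can be recovered if and only if the innovations are not Gaussian. Nonlinear signals are also covered. For short-run smoothness $\beta$, the estimator converges at the rate $n^{-\beta/(1+2\beta+2(\delta-d)_+)}$, which we prove to be minimax. A data-driven bandwidth attains this rate, and an undersmoothed estimator is asymptotically normal. The phase of the fractional filter is recovered at the same rate.

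## 1 Introduction

The Gaussian semiparametric estimator (GSE) of the fractional differencing parameter $d$ was proposed by Künsch (1987), analysed by Robinson (1995), and extended to vector series by Lobato (1999) and Shimotsu (2007). For Gaussian data whose short-run spectrum has smoothness $\beta$, the best rate is $n^{-\beta/(2\beta+1)}$ (Giraitis, Robinson and Samarov, 1997). Pumi and Lopes (2013) asked whether the GSE improves when its objective function uses another spectral estimator, in particular a smoothed one. Their limit law is that of the periodogram version, so their evidence for a gain comes from simulation.

Their application concerns squared returns, which measure volatility with error. Additive noise with memory $\delta<d$ perturbs the spectrum by a relative error of order $\lambda^{2(d-\delta)}$, and the usual rate deteriorates as $\delta$ approaches $d$ (Deo and Hurvich, 2001; Arteche, 2004). Sun and Phillips (2003), Hurvich, Moulines and Soulier (2005) and Frederiksen, Nielsen and Nielsen (2012) reduce this bias by modelling a short-memory noise. McCloskey and Perron (2013) trim away level shifts, and Szymanski and Takabatake (2023) obtain efficiency in parametric Gaussian models. These methods need either a signal that dominates on the frequencies used or a model for the noise. For unknown noise with $\delta\ge d$, the spectral density does not identify $d$.

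In this paper we show that a different smoothed spectral estimator solves this problem. We assume that the noise is Gaussian, but require only an upper bound on its spectral density. The signal must be non-Gaussian, in a sense that imposes no condition on skewness or kurtosis. Our main result is that the minimax rate for $d$ is

$$\rho_n=n^{-\beta/(1+2\beta+2\gamma)},\qquad \gamma=(\delta-d)_+ .\tag{1.1}$$

Thus noise with $\delta\le d$ costs nothing in rate. Stronger noise, even a Gaussian random walk, still leaves a polynomial rate. The method also estimates the phase of the fractional filter. This distinguishes, from one series, Lobato's zero-phase specification from Shimotsu's causal one, both of which appear in Pumi and Lopes (2013).

Identification through non-Gaussianity goes back to Reiersøl (1950). Lii and Rosenblatt (1982) and Velasco and Lobato (2018) use polyspectra to recover phase. The closest work is that of Giannakis and Delopoulos (1990) and Tugnait and Ye (1995), who use higher-order spectra to suppress Gaussian noise of unknown covariance for short-memory signals. Anh, Leonenko and Sakhno (2004, 2007) fit parametric polyspectra under long memory. Cross-spectra with complex exponentials of a series are due to Hong (1999), and Sela and Hurvich (2012) estimate power laws from averaged cross-periodograms. To our knowledge, the semiparametric recovery of $d$ beneath unknown noise, and the rate (1.1), are new.

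Section 2 defines the model and the estimator. Section 3 treats identification and rates, Section 4 the limit distribution, and Section 5 the lower bound. Section 6 concludes, and Appendix A contains the proofs.

## 2 Preliminaries

For a filter $h=(h_k)_{k\in\mathbb Z}$, write $h(\lambda)=\sum_kh_ke^{ik\lambda}$ and $(h*Y)_t=\sum_kh_kY_{t-k}$. Its $\ell^p$ norm is $|h|_p$, and $|h|_{1,\beta}=\sum_k(1+|k|)^\beta|h_k|$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $\|\cdot\|$ for the Euclidean norm, and $\Delta$ for the first difference.

A $q$-dimensional series is treated one coordinate at a time, each with its own bandwidth. Dependence among signal coordinates, and among noise coordinates, is unrestricted. We therefore drop the coordinate index and observe

$$Y_t=\mu+X_t+Z_t,\qquad X=\Lambda*\xi,\qquad t=1,\dots,n,\tag{2.1}$$

where $\xi$ has short memory, $Z$ is noise, and

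$$\Lambda(\lambda)=\big(2\sin(\lambda/2)\big)^{-d}e^{i(\pi-\lambda)\theta/2},\qquad 0<\lambda<2\pi .$$

The choice $\theta=d$ gives the causal filter $\Delta^{-d}$, and $\theta=0$ gives the symmetric filter. Adding 2 to $\theta$ only shifts $\xi$ and changes its sign, so errors in $\theta$ are measured modulo 2.

**Instruments.** Fix an integer $r\ge4$. Let $w_1,w_2,\dots$ enumerate the finitely supported filters with rational entries. Put $\omega_l=2^{-l}/(1+|w_l|_{1,2})$ and

$$W^l=w_l*\Delta^rY,\qquad U_t=\big(\omega_l\cos W^l_t,\ \omega_l\sin W^l_t\big)_{l\ge1}.$$

At sample size $n$ we keep the indices $l\le\log n$ for which $w_l$ is supported in $[-\log n,\log n]$. The other coordinates are set to zero.

**The spectral estimator.** Let $K\ge0$ be a nonzero $C^\infty$ function supported in $[1,2]$. For $L\ge1$, let $h_L$ be the complex filter with $h_L(\lambda)=K(L\lambda)$ on $(-\pi,\pi]$. With $N=\lfloor n/\log n\rfloor$ and $\mathcal T=\{N+1,\dots,n-N\}$, define

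$$\widehat V_{L,t}=\sum_{|k|\le N}h_{L,k}Y_{t-k},\qquad \widehat S_L=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}(U_t-\bar U)\widehat V_{L,t},\qquad f_n(1/L)=L^2\|\widehat S_L\|^2,$$

where $\bar U$ is the mean over $\mathcal T$. Apart from end effects, $\widehat S_L$ is a weighted sum of the cross-periodogram of $Y$ and $U$ over $[1/L,2/L]$. Smoothing is essential. At a single frequency, the squared norm would be the periodogram of $Y$ times the trace of that of $U$, and the noise would remain.

We insert $f_n$ in the GSE objective function

$$\log\Big(\frac1m\sum_{j=1}^m\lambda_j^{2d}f_n(\lambda_j)\Big)-\frac{2d}m\sum_{j=1}^m\log\lambda_j,$$

using the two frequencies $1/L$ and $1/(2L)$. The minimiser, and our phase estimator, are

$$\widehat d=1+\log_2\frac{\|\widehat S_{2L}\|}{\|\widehat S_L\|},\qquad \widehat\theta=\frac1\pi\arg\Big(\widehat Q_{2L}^{\,2}\,\overline{\widehat Q_L}\Big).\tag{2.2}$$

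Here $\widehat Q_L$ is the sum of the squares of the coordinates of $\widehat S_L$, without conjugation.

## 3 Asymptotic Theory: Consistency and Rate

We use the following conditions.

- Assumption **A1**. The process $\xi_t=G\big((\varepsilon_{t+j})_{j\in\mathbb Z}\big)$ is centred, has a finite fourth moment, and the $\varepsilon_t$ are i.i.d. Let $\xi_k^{(0)}$ be $\xi_k$ with $\varepsilon_0$ replaced by an independent copy, and put $\vartheta_k=\|\xi_k-\xi_k^{(0)}\|_4$. Then $|\vartheta|_{1,\beta}<\infty$ for some $\beta\in(0,2]$.
- Assumption **A2**. The process $Z$ is centred, stationary, Gaussian and independent of $\varepsilon$. Its spectral density satisfies $f_Z(\lambda)\le C|\lambda|^{-2\delta}$ on $(-\pi,\pi]$, for some $\delta<1/2$.
- Assumption **A3**. $3-r\le d<1/2$.
- Assumption **A4**. For some real $b\in\ell^1$ with $\sum_jb_j=0$,
$$D(b):=\sum_{k\in\mathbb Z}\operatorname{Cov}\big(\xi_k,\,e^{i(b*\xi)_0}\big)\ne0 .$$

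Covariances are taken without conjugation. We put $\gamma=(\delta-d)_+$ and $\bar d=d+\gamma$.

**Remark 3.1.** Assumption A1 uses the dependence coefficients of Wu (2005). It holds with $\beta=2$ for stationary ARMA processes with four moments, and it requires neither causality nor invertibility. Assumption A2 imposes no continuity or regular variation. Differencing $Y$ lowers $d$ and $\delta$ by one and preserves $\gamma$. Hence $r=5$ covers a signal with $|d|<1/2$ hidden beneath a Gaussian random walk. Assumption A4 concerns $\xi$ alone and fails if $\xi$ is Gaussian.

The first result rules out every estimator whose limit is determined by the spectral density of $Y$.

**Proposition 3.1.** *Assume A1–A3 with $\delta\ge d$. For each $d'\in[3-r,d)$ there is a model satisfying A1–A3, with memory $d'$ and the same $\delta$, in which $Y$ has the same spectral density. It satisfies A4 if the original model does. If $\xi$ is Gaussian, the two laws of $Y$ coincide.*

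**Proposition 3.2.** *Under A1, Assumption A4 holds in each of the following cases.*

*(a) $\xi_t=\sum_kB_k'\varepsilon_{t-k}$, where the $\varepsilon_t$ are centred vectors with four moments, $\sum_k\|B_k\|<\infty$, and $M'\varepsilon_0$ is not Gaussian for $M=\sum_kB_k$. Constants count as Gaussian.*

*(b) The law of $\xi$ is invariant under a change of sign of any single $\xi_t$, and $\xi_0$ is not Gaussian.*

*(c) $\xi=B*\xi'$, where $\xi'$ satisfies A1 and A4, $B\in\ell^1$, and $B(\lambda)$ has no zeros.*

Case (b) includes GARCH and stochastic volatility models with symmetric shocks, when they satisfy A1. Case (c) allows ARMA filtering.

Define the *strength* of the instruments by $c=\sum_k\operatorname{Cov}(\xi_k,U_0)\in\ell^2$, with all coordinates kept. Let $c_n$ be its truncation at sample size $n$.

**Lemma 3.1.** *Under A1–A3, $c\ne0$ if and only if A4 holds.*

Only this lemma uses the whole enumeration $(w_l)$. Any finite subfamily with nonzero strength would serve below.

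Since A2 is an upper bound, we can always raise $\delta$ to $d$. Let $\mathcal C(\beta,\gamma_0,A)$ be the class of models satisfying A1–A3 with

$$d\le\delta\le\min\{d+\gamma_0,\tfrac12-\tfrac1A\},\qquad \max\Big\{|\theta|,\ |\vartheta|_{1,\beta},\ \sup_\lambda|\lambda|^{2\delta}f_Z(\lambda)\Big\}\le A,\qquad \|c\|\ge\tfrac1A .$$

- Assumption **A5**. $L\to\infty$, $\limsup\log L/\log n<1$, and $L^{1+2\gamma}/n\to0$.

Put $V_L=h_L*(Y-\mu)$ and $S_L=\operatorname{Cov}(V_{L,0},U_0)$, with the truncated instruments.

**Lemma 3.2.** *Assume A1–A3 and A5, and let $\kappa=(2\pi)^{-1}\int K(x)x^{-d}dx$. There are bounded real vectors $e_n$, not depending on $L$, such that*

$$S_L=L^{d-1}e^{i\pi\theta/2}\big\{\kappa c_n+iL^{-1}e_n+O(L^{-\beta})\big\},\tag{3.1}$$

$$E\|\widehat S_L-S_L\|=O\big(n^{-1/2}L^{\bar d-1/2}\big).\tag{3.2}$$

*The constants are uniform on each class $\mathcal C(\beta,\gamma_0,A)$.*

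The noise therefore affects the variance, but not the leading terms of the mean.

**Theorem 3.1.** *Under A1–A5,*

$$|\widehat d-d|+|\widehat\theta-\theta|=O_P\Big(L^{-\beta}+\sqrt{L^{1+2\gamma}/n}\Big).$$

*With $\gamma_0$ in place of $\gamma$, here and in A5, the bound is uniform on $\mathcal C(\beta,\gamma_0,A)$. The choice $L\asymp n^{1/(1+2\beta+2\gamma)}$ gives the rate $\rho_n$. The choice $L=\log n$ gives consistency in every model satisfying A1–A4.*

Together with Propositions 3.1 and 3.2(a), this yields a dichotomy.

**Corollary 3.1.** *Consider the models satisfying A1–A3 with $\delta\ge d>3-r$ in which $\xi$ is linear as in Proposition 3.2(a), with scalar innovations and $M\neq0$. One estimator is consistent for $d$ whenever the innovations are not Gaussian. When they are Gaussian, $d$ is not identified.*

The optimal bandwidth can be estimated. Put $L_0=n^{1/(2r)}$, and let $\widehat v$ be the sample variance of $(\widehat V_{L_0,t})_{t\in\mathcal T}$, computed with squared moduli. Set

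$$\widehat\gamma=\frac12\left(\frac{\log(\widehat v/\|\widehat S_{L_0}\|^2)}{\log L_0}-1\right)_+ .$$

Let $\widehat L$ be the least power of 2 exceeding $n^{1/(1+2\beta+2\widehat\gamma)}$.

**Theorem 3.2.** *Assume A1–A4. If $\delta>d$, assume also that $\liminf_{\lambda\to0^+}\lambda^{2\delta}f_Z(\lambda)>0$. With $L=\widehat L$, the estimators (2.2) satisfy $|\widehat d-d|+|\widehat\theta-\theta|=O_P(\rho_n)$.*

Non-Gaussian short-memory noise can be added as well.

**Corollary 3.2.** *Assume A1–A5 and $d>0$. Add to (2.1) an independent process $\nu$ satisfying A1, such that $Ee^{i(w*\nu)_0}\neq0$ for every finitely supported real $w$. If $K$ is replaced by $K''$, the bound of Theorem 3.1 holds for this model.*

An example is centred i.i.d. $\log\chi_1^2$ noise, which arises in log-squared returns.

## 4 Asymptotic Distribution and Hypothesis Testing

For the limit law we add three conditions.

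- Assumption **B1**. $Z=\Delta^{-\delta}\zeta$, where $\zeta$ is an $\ell^1$ filter of Gaussian white noise. If $\delta>d$, the long-run variance of $\zeta$ is positive.
- Assumption **B2**. $E\xi_0^6<\infty$ and $\sum_k\|\xi_k-\xi_k^{(0)}\|_6<\infty$.
- Assumption **B3**. $n/L^{1+2\beta+2\gamma}\to0$.

Let $u_t=c'(U_t-EU_t)$, with all coordinates kept. Denote the long-run variances of $u,\xi,\zeta$ by $\sigma_u^2,\sigma_\xi^2,\sigma_\zeta^2$, and put $H(y)=\{2^{1-d}K(2y)-K(y)\}/2$.

**Theorem 4.1.** *Under A1–A5 and B1–B3,*

$$\sqrt{n/L^{1+2\gamma}}\,(\widehat d-d)\xrightarrow{d}N(0,\Omega),$$

*where*

$$\Omega=\frac1{\pi(\kappa\log2)^2}\int_0^\infty H(y)^2\left\{\Big(1+\frac{\sigma_u^2\sigma_\xi^2}{\|c\|^4}\Big)y^{-2d}\mathbf 1_{\delta\le d}+\frac{\sigma_u^2\sigma_\zeta^2}{\|c\|^4}y^{-2\delta}\mathbf 1_{\delta\ge d}\right\}dy>0 .$$

*Estimators computed with the same $L$ on a fixed number of consecutive segments of equal length are asymptotically independent.*

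Testing does not require an estimate of $\Omega$. Following Ibragimov and Müller (2010), let $\widetilde d$ and $s$ be the mean and sample standard deviation of the estimates from $J\ge2$ segments. Under $H_0:d=d_0$, the statistic $\sqrt J(\widetilde d-d_0)/s$ converges to Student's law with $J-1$ degrees of freedom.

## 5 Optimality of the Rate

**Theorem 5.1.** *Fix a model in $\mathcal C(\beta,\gamma,A)$ with $\delta=d+\gamma>-1/2$. Suppose that either*

*(i) $f_Z(\lambda)\ge C^{-1}|\lambda|^{-2\delta}$ on $(-\pi,\pi]$, or*

*(ii) $\gamma=0$ and $\xi$ is the sum of a nondegenerate Gaussian white noise and an independent process.*

*There is $t_0>0$ such that, for all large $n$, the class $\mathcal C(\beta,\gamma,2A)$ contains a model with the same noise and parameters $(d+t_0\rho_n,\theta+t_0\rho_n)$ whose law of $(Y_1,\dots,Y_n)$ is within total variation distance $1/2$ of the given one. Consequently, under one of these two models, any estimator of $d$, or of $\theta$, errs by at least $t_0\rho_n/2$ with probability at least $1/4$.*

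Models of type (i) exist for every $0\le\gamma<r-5/2$, which is the whole range allowed by A2 and A3. So $\rho_n$ is the minimax rate on $\mathcal C(\beta,\gamma,A)$ for large $A$. Case (ii) includes the absence of noise. The perturbation is causal, so knowing that $\theta=d$ does not improve the rate. The bound extends to $q$ series by taking the other coordinates independent of this one.

## 6 Conclusions

For noisy data, the question of Pumi and Lopes (2013) has a positive answer. A smoothed spectral estimator, placed in the GSE objective function, recovers $d$ at the optimal rate in models where the spectral density cannot identify it.

The price is a non-Gaussian signal whose short-run dependence satisfies the global condition A1. Gaussian signals under non-Gaussian noise, treated in the earlier literature, are not covered. We have not studied adaptation to $\beta$, the choice of instruments that minimises $\Omega$, or finite-sample performance.

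## Appendix A: Proofs

### Preliminary bounds

The estimator does not depend on $\mu$, so take $\mu=0$. Write $Z=z*\eta$, where $z(\lambda)=(2\pi f_Z(\lambda))^{1/2}$ and $\eta$ is i.i.d. standard normal. For a function $F$ of $(\varepsilon,\eta)$, let $F^{(s)}$ result from replacing $\varepsilon_s$ by an independent copy.

The martingale increments of $E(F\mid\varepsilon)$ are $E(F-F^{(s)}\mid\varepsilon_j,\ j\le s)$. Apply Burkholder's inequality to them, and apply the Gaussian Poincaré inequality in $L^p$ (Pisier, 1986) conditionally on $\varepsilon$. For $p\ge2$ this gives

$$\|F-EF\|_p\le C_p\big\|\,|\nabla_\eta F|_2\big\|_p+C_p\Big(\sum_s\|F-F^{(s)}\|_p^2\Big)^{1/2}.\tag{A.1}$$

If $F$ depends only on $\varepsilon$, orthogonality of the increments gives

$$|\operatorname{Cov}(F,F')|\le\sum_s\|F-F^{(s)}\|_2\,\|F'-F'^{(s)}\|_2 .\tag{A.2}$$

For a centred process $x$ obtained by shifting a function of $(\varepsilon,\eta)$, put

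$$\Theta_p(x)=\sum_k\|x_k-x_k^{(0)}\|_p,\qquad \Xi_p(x)=\sup_{|\alpha|_2\le1}\Big\|\sum_t\alpha_tx_t\Big\|_p .$$

If $x$ depends only on $\varepsilon$, then (A.1) and Young's convolution inequality give $\Xi_p(x)\lesssim\Theta_p(x)$.

**Lemma A.1.** *Let $u$ and $x$ be such processes. Let $V=v*x+V'$, where $v\in\ell^1$ and $V'$ is a stationary function of $\eta$ alone. For a finite set $I$ and $T=\sum_{t\in I}u_tV_t$,*

$$\sum_s\|T-T^{(s)}\|_p^2\le2|I|\Big\{\Theta_{2p}(u)^2\|V_0\|_{2p}^2+\Xi_{2p}(u)^2\Theta_{2p}(x)^2|v|_2^2\Big\}.$$

*Proof.* With $R_j=\sum_{t\in I}u_tv_{t-j}$,

$$T-T^{(s)}=\sum_{t\in I}(u_t-u_t^{(s)})V_t^{(s)}+\sum_j(x_j-x_j^{(s)})R_j .$$

Apply Hölder's inequality to each product and Young's inequality to each sum. Then use $\sum_j\|R_j\|_{2p}^2\le\Xi_{2p}(u)^2|I|\,|v|_2^2$. ∎

Put $a(\lambda)=(1-e^{i\lambda})^r\Lambda(\lambda)$, so that $\Delta^rX=a*\xi$. Since $r-d>7/2$, this function is $C^3$ on the circle. Hence $|a|_{1,2}<\infty$, uniformly and continuously for $(d,\theta)$ in bounded sets. It vanishes only at zero and is smooth elsewhere.

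Let $W=w*\Delta^rY$, let $g$ be $\cos$ or $\sin$, and put $u^w_t=g(W_t)-Eg(W_t)$. Then

$$\|u^w_k-(u^w_k)^{(0)}\|_4\le(|w|*|a|*\vartheta)_k ,\tag{A.3}$$

where absolute values are entrywise. The noise part of $W$ is $b^Z*\eta$, with $\sup_\lambda|b^Z(\lambda)|\lesssim|w|_1$. By Parseval's identity, the $\eta$-gradient of $\sum_t\alpha_tu^w_t$ has norm at most $C|w|_1|\alpha|_2$. Thus (A.1) yields

$$\Theta_4(u^w)+\Xi_4(u^w)\lesssim|w|_1 .\tag{A.4}$$

### Proof of Proposition 3.1

Let $X'$ have parameters $(d',\theta)$ and input $2^{d'-d}\xi$. Then $f_{X'}=|\sin(\lambda/2)|^{2(d-d')}f_X\le f_X$. Take $Z'$ independent and Gaussian, with spectral density $f_Z+f_X-f_{X'}$. By (A.2), $\xi$ has a bounded spectral density. Since $\delta\ge d$, the process $Z'$ satisfies A2. Assumption A4 is invariant under rescaling of $\xi$, and a centred stationary Gaussian law is determined by its spectrum. ∎

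### Proof of Proposition 3.2

(a) Let $\chi$ and $\Sigma$ be the characteristic function and covariance matrix of $\varepsilon_0$. Near zero define

$$\psi(x)=M'\nabla\log\chi(x)+M'\Sigma x .$$

Since $\psi$ is $C^2$ with $\psi(0)=0$ and $\nabla\psi(0)=0$,

$$|\psi(x)-\psi(y)|\lesssim\|x-y\|(\|x\|+\|y\|).\tag{A.5}$$

Suppose $\sum b_j=0$ and that all the vectors $x_j=(b*B)_j$ are close to zero. Then $\phi=\prod_j\chi(x_j)\ne0$ and $\sum_jx_j=0$. By independence,

$$D(b)=\sum_jM'E\big[\varepsilon_{-j}e^{i(b*\xi)_0}\big]=-i\phi\sum_j\psi(x_j).$$

Take $b=s\mathbf 1_{[1,m]}-(s/m)\mathbf 1_{[m+1,m+m^2]}$, with $s$ small and fixed. As $m\to\infty$,

$$\Big(\sum_j\|x_j-sM\mathbf 1_{[1,m]}(j)\|^2\Big)^{1/2}\le|s|\sum_k\|B_k\|\sqrt{2\min(|k|,m)}+O(1)=o(\sqrt m).$$

By (A.5) and the Cauchy–Schwarz inequality, $\sum_j\psi(x_j)=m\psi(sM)+o(m)$. If A4 fails, then $\psi(sM)=0$ for all small $s$. This means $\chi(sM)=\exp(-s^2M'\Sigma M/2)$ near zero, so $M'\varepsilon_0$ is Gaussian.

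(b) Let $\chi$ be the characteristic function of $\xi_0$, which is real and even. Let $b$ take the values $s,s,-2s$ at $0,m,2m$, and vanish elsewhere. By symmetry only three terms of $D(b)$ can be nonzero. Under A1, the variables $\xi_0,\xi_{-m},\xi_{-2m}$ become independent as $m\to\infty$. Hence, for small $s$,

$$D(b)\to-i\chi(s)^2\chi(2s)\big\{2(\log\chi)'(s)-(\log\chi)'(2s)\big\}.$$

If A4 fails, $(\log\chi)'(s)/s$ is invariant under halving $s$. It then equals its limit $-E\xi_0^2$, and $\xi_0$ is Gaussian.

(c) By Wiener's lemma, $B$ has an inverse in $\ell^1$. We have $D_\xi(b*B^{-1})=B(0)D_{\xi'}(b)$, and $b*B^{-1}$ sums to zero. ∎

### Proof of Lemma 3.1

Combine the cosine and sine coordinates of $c$ into one complex number. By independence of signal and noise, it equals

$$\omega_l\exp\{-\operatorname{Var}((w_l*\Delta^rZ)_0)/2\}\,D(w_l*a).\tag{A.6}$$

It suffices to show that $D$ is continuous on $\ell^1$, and that the $w_l*a$ are dense in $\ell^1_0=\{b\in\ell^1:\sum b_j=0\}$.

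Put $F=e^{i(b*\xi)_0}-e^{i(b'*\xi)_0}$. By (A.2), $|D(b)-D(b')|\le|\vartheta|_1\sum_s\|F-F^{(s)}\|_2$. Each summand is bounded both by $2\|F\|_2$ and by $((|b|+|b'|)*\vartheta)_{-s}$. As $b'\to b$ in $\ell^1$, the first bound tends to zero and the second converges in $\ell^1$. This proves continuity.

For density, let $k_m$ have transfer function $\varphi(m\lambda)$, where $\varphi$ is smooth, even, supported in $(-1,1)$ and equal to one near zero. The norms $|k_m|_1$ are bounded, and $|k_{m,\cdot-j}-k_m|_1\to0$ for every $j$. So $|b*k_m|_1\to0$ for $b\in\ell_0^1$. The function $(1-\varphi(m\lambda))/a(\lambda)$ is smooth on the circle. Hence $b-b*k_m=w*a$ for some real $w\in\ell^1$, and $w$ can be approximated by the $w_l$. ∎

### Proof of Lemma 3.2

We bound one instrument $u^w$ at a time. All bounds are linear in $1+|w|_{1,2}$, so they can be summed with the weights $\omega_l$.

Write $V_L=v^X*\xi+v^Z*\eta$, where $v^X=h_L*\Lambda$ and $v^Z=h_L*z$. The transfer function of $v^X$ is a smooth bump of width $1/L$. Hence

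$$|v^X|_1\lesssim L^d,\qquad |v^X|_2+|v^Z|_2+\|V_{L,0}\|_4\lesssim L^{\bar d-1/2},\qquad \sup_\lambda|v^Z(\lambda)|\lesssim L^{\bar d}.\tag{A.7}$$

*Mean.* Put $\Gamma_k=\operatorname{Cov}(\xi_{-k},u^w_0)$. By (A.2) and (A.3), $|\Gamma|_{1,\beta}\lesssim|w|_{1,2}$. Therefore

$$\overline{\Gamma(\lambda)}=\Gamma(0)-i\lambda\Gamma'+O(|w|_{1,2}|\lambda|^\beta),$$

where $\Gamma'=\sum k\Gamma_k$ if $\beta>1$, and $\Gamma'=0$ otherwise. Both $\Gamma(0)$ and $\Gamma'$ are real. Also

$$\Lambda(\lambda)=\lambda^{-d}e^{i\pi\theta/2}\{1-i\theta\lambda/2+O(\lambda^2)\},\qquad\lambda\to0^+ .$$

The signal contributes $(2\pi)^{-1}\int K(L\lambda)\Lambda(\lambda)\overline{\Gamma(\lambda)}\,d\lambda$ to $S_L$, and this has the form (3.1).

By Gaussian integration by parts, the noise contributes

$$Eg'(W_0)\,\operatorname{Cov}\big((h_L*Z)_0,(w*\Delta^rZ)_0\big)=O\big(|w|_1L^{2\bar d-r-1}\big).$$

Since $r\ge3-d>\beta+2\bar d-d$, this is $O(|w|_1L^{d-1-\beta})$. Thus (3.1) holds.

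*Variance.* Let $T=\sum_{t\in\mathcal T}u^w_tV_{L,t}$. Its $\eta$-gradient has coordinates

$$\partial_sT=\sum_{t\in\mathcal T}u^w_tv^Z_{t-s}+\sum_{t\in\mathcal T}g'(W_t)V_{L,t}\,b^Z_{t-s}.$$

Bound the first sum through $\Xi_2(u^w)$ and the second by Parseval's identity. This gives

$$E|\nabla_\eta T|_2^2\le2n\Big\{\Xi_2(u^w)^2|v^Z|_2^2+\sup_\lambda|b^Z(\lambda)|^2\|V_{L,0}\|_2^2\Big\}.$$

Lemma A.1 with $p=2$ bounds the other term of (A.1). With (A.4) and (A.7), we obtain $\|T-ET\|_2\lesssim|w|_1n^{1/2}L^{\bar d-1/2}$.

Two corrections remain. The coefficients of $h_L$ decay faster than any power of $k/L$. By A5, replacing $V_L$ by $\widehat V_L$ therefore costs less than any power of $1/n$. Replacing $EU_0$ by $\bar U$ subtracts the product of two sample means. Their $L^2$ norms are $O(n^{-1/2})$ and $O(n^{-1/2}L^{\bar d})$, the latter because $V_L$ has spectral density $O(L^{2\bar d})$. This proves (3.2), and also

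$$\widehat S_L-S_L=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\big\{(U_t-EU_t)V_{L,t}-S_L\big\}+o_P\big(n^{-1/2}L^{\bar d-1/2}\big).\tag{A.8}$$

∎

### Proof of Theorem 3.1

The coordinates of $c$ with index $l$ are $O(2^{-l})$, so $c_n\to c$ uniformly on the class. By Lemma 3.1, $\|c_n\|$ is eventually bounded away from zero. Since $c_n$ and $e_n$ are real and $\beta\le2$, equation (3.1) gives

$$\|S_L\|=\kappa\|c_n\|L^{d-1}\{1+O(L^{-\beta})\}.$$

If $Q_L$ denotes the sum of the squared coordinates of $S_L$, it also gives

$$\arg Q_L=\pi\theta+\frac{2c_n'e_n}{\kappa\|c_n\|^2L}+O(L^{-\beta})\pmod{2\pi}.$$

The term of order $1/L$ cancels in $2\arg Q_{2L}-\arg Q_L$. So the population versions of (2.2) have error $O(L^{-\beta})$.

By (3.2), $\|\widehat S_L-S_L\|/\|S_L\|=O_P(\sqrt{L^{1+2\gamma}/n})$, and likewise at $2L$. After rescaling by $L^{1-d}$, the maps in (2.2) are Lipschitz near the population values. The result follows. ∎

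### Proof of Theorem 3.2

The long-run covariance of $u$ and $\xi$ is $\|c\|^2>0$, and $\sigma_u^2<\infty$ by (A.4). Hence $\sigma_\xi^2>0$. Together with the hypothesis on $f_Z$, this gives $E|V_{L,0}|^2\asymp L^{2\bar d-1}$.

Apply (A.1) to $F=\sum_{t\in\mathcal T}|V_{L,t}|^2$. We have

$$E|\nabla_\eta F|_2^2\le4n\sup_\lambda|v^Z(\lambda)|^2\|V_{L,0}\|_2^2,\qquad \sum_s\|F-F^{(s)}\|_2^2\le4n\|V_{L,0}\|_4^2|v^X|_1^2|\vartheta|_1^2 .$$

By (A.7), $\operatorname{Var}(F)/(EF)^2=O(L/n)$. Centring and truncation are negligible as before, so $\widehat v/E|V_{L_0,0}|^2\to1$ in probability.

Since $1+2\gamma<2r$, the sequence $L_0$ satisfies A5. Thus $\log(\widehat v/\|\widehat S_{L_0}\|^2)=(1+2\gamma)\log L_0+O_P(1)$, and $\widehat\gamma-\gamma=O_P(1/\log n)$.

With probability arbitrarily close to one, $\widehat L$ therefore lies among a bounded number of deterministic powers of 2, each of order $n^{1/(1+2\beta+2\gamma)}$. Apply Theorem 3.1 to each. ∎

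### Proof of Corollary 3.2

Include the innovations of $\nu$ in $\varepsilon$. The quantities (A.6) are multiplied by nonzero numbers, so the strength remains nonzero. The constant $\kappa$ becomes $d(d+1)(2\pi)^{-1}\int K(x)x^{-d-2}dx>0$.

The covariances of $\nu$ with an instrument admit the same expansion as $\Gamma$. Since $\int K''=\int xK''=0$, their contribution to $S_L$ is $O(L^{-1-\beta})$, which is absorbed in the remainder of (3.1). The extra term $h_L*\nu$ in $V_L$ is covered by Lemma A.1, with $|h_L|_2\lesssim L^{-1/2}\le L^{\bar d-1/2}$. So Lemma 3.2 and the proof of Theorem 3.1 still apply. ∎

### Proof of Theorem 4.1

Now take as innovations the pairs formed by $\varepsilon_t$ and the white noise in B1. Put $x_t=(\xi_t,\zeta_t)'$. By B1 and B2, $\Theta_6(u)$ and $\Theta_6(x)$ are finite. Lemma A.1 and (A.1), now without a gradient term, give for any centred $u,x$ of this kind

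$$\Big\|\sum_{t\in I}\big\{u_t(v*x)_t-E\,u_t(v*x)_t\big\}\Big\|_3\lesssim|I|^{1/2}\,\Theta_6(u)\,\Theta_6(x)\,|v|_2 .\tag{A.9}$$

Linearise (2.2) using (3.1) and (A.8). The bias is negligible by B3, and truncation of the instruments is negligible by (A.9). We obtain

$$\sqrt{\frac n{L^{1+2\gamma}}}\,(\widehat d-d)=\frac{|\mathcal T|^{-1/2}}{\kappa\|c\|^2\log2}\sum_{t\in\mathcal T}(u_tF_t-Eu_tF_t)+o_P(1),$$

where

$$F_t=L^{1/2-\bar d}\operatorname{Re}\big[e^{-i\pi\theta/2}(2^{1-d}V_{2L,t}-V_{L,t})\big].$$

Fourier inversion shows that $F_t=\sum_kv_k'x_{t-k}$ with $v_k=L^{-1/2}\phi_L(k/L)$. Here $\|\phi_L(s)\|\lesssim(1+|s|)^{-2}$, and $\phi_L$ converges uniformly to $\phi=(\phi_1,\phi_2)'$, given by

$$\phi_1(s)=\frac{\mathbf 1_{\delta\le d}}\pi\int_0^\infty H(y)y^{-d}\cos(sy)\,dy,\qquad \phi_2(s)=\frac{\mathbf 1_{\delta\ge d}}\pi\int_0^\infty H(y)y^{-\delta}\cos\Big(sy-\frac{\pi(\delta-\theta)}2\Big)dy .$$

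*Approximation.* Fix $m$. Let $u^m_t$ and $x_t^m$ be the conditional expectations of $u_t$ and $x_t$ given the innovations within distance $m$ of $t$. Truncate $v$ to $|k|\le mL$. Dominated convergence gives $\Theta_6(u-u^m)+\Theta_6(x-x^m)\to0$ as $m\to\infty$. By (A.9), the change in the normalised sum tends to zero in $L^2$ as $m\to\infty$, uniformly in $n$.

*Normality.* The approximating summands are $2m(L+1)$-dependent. Divide $\mathcal T$ into blocks of length $\ell_n$, with $L\ll\ell_n\ll n$, separated by gaps of length $\lceil2m(L+1)\rceil+1$. By (A.9), the gaps contribute variance $o(n)$. The block sums are independent and have third absolute moments $O(\ell_n^{3/2})$. Lyapunov's theorem applies once their variance is found.

*Variance.* Expand the covariance of $u^m_tx^m_{t-k}$ and $u^m_{t'}x^m_{t'-k'}$ into two pairings and a fourth cumulant. The first pairing requires $t'-t$ and $k'-k$ to be $O(m)$. The second requires $t'-t+k$ and $k'+k$ to be $O(m)$. The cumulant requires $k$, $k'$ and $t'-t$ all to be $O(m)$, so it contributes $O(1/L)$ per observation. By Riemann sums, the block variance divided by $\ell_n$ tends to

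$$\sigma_{u^m}^2\int_{-m}^m\phi(s)'\Sigma_m\phi(s)\,ds+\int_{-m}^m(\phi(s)'p_m)(\phi(-s)'p_m)\,ds .$$

Here $\Sigma_m$ is the long-run covariance matrix of $x^m$, and $p_m$ is the long-run covariance of $x^m$ with $u^m$.

By (A.2), as $m\to\infty$ we have $\sigma^2_{u^m}\to\sigma_u^2$, $\Sigma_m\to\operatorname{diag}(\sigma_\xi^2,\sigma_\zeta^2)$ and $p_m\to(\|c\|^2,0)'$. The zero follows from Gaussian integration by parts, because the coefficients of $\Delta^{r-\delta}$ sum to zero. Since $\phi_1$ is even, Plancherel's identity gives the stated $\Omega$. It is positive because $\sigma_u^2\sigma_\xi^2\ge\|c\|^4>0$.

Finally, $N\gg L$, so the approximating sums for distinct segments are independent for large $n$. ∎

### Proof of Theorem 5.1

We use two hypotheses, as do Giraitis, Robinson and Samarov (1997).

*The alternative.* Put $L=n^{1/(1+2\beta+2\gamma)}$ and $\tau=t_0L^{-\beta}=t_0\rho_n$. Fix an integer $m>\gamma+1/2$, and define

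$$\Upsilon(\lambda)=\sum_{k\ge1}\frac{(1-e^{-k/L})^m}{k}e^{ik\lambda}=-\sum_{j=0}^m(-1)^j\binom mj\log\big(1-e^{-j/L+i\lambda}\big).$$

Let $X'$ be $X$ passed through the filter $e^{\tau\Upsilon}$. We have $e^{\tau\Upsilon}=(1-e^{i\lambda})^{-\tau}P(\lambda)$, where the coefficients of $\log P$ are bounded by $m\tau e^{-k/L}/k$. So $X'$ has parameters $(d+\tau,\theta+\tau)$ and input $P*\xi$.

The norms $|\cdot|_1$ and $|\cdot|_{1,\beta}$ are submultiplicative. Hence

$$|P|_{1,\beta}\le e^{Ct_0},\qquad |P-1|_1=O(\tau\log L)\to0 .$$

By (A.6) and the continuity of $D$, the new strength vector tends to $c$. For small $t_0$ and large $n$, the alternative thus lies in $\mathcal C(\beta,\gamma,2A)$, with noise exponent $\max(\delta,d+\tau)$.

The function $\Upsilon$ is an $m$-th difference, with step $1/L$, of $x\mapsto-\log(1-e^{-x+i\lambda})$. The $m$-th derivative of this function is $O(|\lambda|^{-m})$ for $x\ge0$. Thus $|\Upsilon|\lesssim(L|\lambda|)^{-m}$. For $L|\lambda|\le1$, add $\log L$ to each logarithm, which leaves the alternating sum unchanged. This shows $|\Upsilon|\lesssim1+|\log(L|\lambda|)|$. Fix $0<\alpha<\min(1,1-2d)$. For large $n$,

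$$\Psi(\lambda):=\big(e^{2\tau|\Upsilon(\lambda)|}-1\big)^2\lesssim\tau^2\min\big\{(L|\lambda|)^{-\alpha},(L|\lambda|)^{-2m}\big\}.\tag{A.10}$$

*Conditional Gaussian laws.* Write $\xi=\xi^\circ+\sigma\zeta$, where $\zeta$ is an independent standard Gaussian white noise. Take $\sigma=0$ in case (i) and $\sigma>0$ in case (ii). Given $\xi^\circ$, the two samples are Gaussian. Denote their means by $\mu_0,\mu_1$ and their Toeplitz covariance matrices by $\Sigma_0,\Sigma_1$. The corresponding spectral densities are

$$g_0=f_Z+\frac{\sigma^2}{2\pi}|\Lambda|^2,\qquad g_1=f_Z+\frac{\sigma^2}{2\pi}|\Lambda e^{\tau\Upsilon}|^2 .$$

In both cases $g_0\gtrsim|\lambda|^{-2\delta}$, with $|\delta|<1/2$.

Let $\mathbf e(\lambda)=(e^{it\lambda})_{t=1}^n$ and $\mathcal K_n(\lambda)=\mathbf e(\lambda)^*\Sigma_0^{-1}\mathbf e(\lambda)$. This is the supremum of $|p(\lambda)|^2/\int|p|^2g_0$ over polynomials $p(\lambda)=\sum_{t=1}^np_te^{it\lambda}$. Such polynomials are reproduced by the Dirichlet kernel $\mathsf D_n(\lambda)=\sum_{t=1}^ne^{it\lambda}$. The Cauchy–Schwarz inequality gives

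$$\mathcal K_n(\lambda)\lesssim\int_{-\pi}^\pi|\mathsf D_n(\lambda-y)|^2|y|^{2\delta}dy\lesssim n\,(|\lambda|+1/n)^{2\delta}.\tag{A.11}$$

For the last step, use $|\mathsf D_n(y)|\lesssim\min(n,|y|^{-1})$ and $\int|\mathsf D_n|^2=2\pi n$. If $\delta\ge0$, use also subadditivity of $|y|^{2\delta}$ on the circle. If $\delta<0$, split the integral at $|y|=(|\lambda|+1/n)/4$.

*The divergence.* Since $\xi^\circ$ has a bounded spectral density,

$$E(\mu_1-\mu_0)'\Sigma_0^{-1}(\mu_1-\mu_0)\lesssim\mathcal I:=\int\mathcal K_n(\lambda)\Psi(\lambda)|\lambda|^{-2d}d\lambda .$$

Put $R=\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$. The coordinates of $\Sigma_0^{-1/2}\mathbf e$ are orthonormal in $L^2(g_0)$. Bessel's inequality therefore gives

$$\operatorname{tr}R^2\le\int\mathcal K_n\,\frac{(g_1-g_0)^2}{g_0}\lesssim\mathcal I .$$

Insert (A.10) and (A.11), and split the integral at $|\lambda|=1/n$. This yields

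$$\mathcal I\lesssim n\tau^2L^{-1-2\gamma}\big\{1+(L/n)^{1+2\gamma-\alpha}\big\}\lesssim t_0^2 .$$

For small $t_0$, every eigenvalue of $R$ lies in $[-1/2,1/2]$, where $x-\log(1+x)\le x^2$. The Gaussian formula then bounds the expected conditional Kullback–Leibler divergence by $Ct_0^2$. Integrating out $\xi^\circ$ cannot increase the divergence. Pinsker's inequality gives total variation at most $1/2$ for small $t_0$. The two error probabilities in the theorem then sum to at least $1/2$. ∎

## References

- Anh, V. V., Leonenko, N. N. and Sakhno, L. M. (2004). Quasi-likelihood-based higher-order spectral estimation of random fields with possible long-range dependence. *J. Appl. Probab.* 41A.
- Anh, V. V., Leonenko, N. N. and Sakhno, L. M. (2007). Statistical inference using higher-order information. *J. Multivariate Anal.* 98.
- Arteche, J. (2004). Gaussian semiparametric estimation in long memory in stochastic volatility and signal plus noise models. *J. Econometrics* 119.
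- Deo, R. S. and Hurvich, C. M. (2001). On the log periodogram regression estimator of the memory parameter in long memory stochastic volatility models. *Econometric Theory* 17.
- Frederiksen, P., Nielsen, F. S. and Nielsen, M. Ø. (2012). Local polynomial Whittle estimation of perturbed fractional processes. *J. Econometrics* 167.
- Giannakis, G. B. and Delopoulos, A. N. (1990). Nonparametric estimation of autocorrelation and spectra using cumulants and polyspectra. *Proc. SPIE* 1348.
- Giraitis, L., Robinson, P. M. and Samarov, A. (1997). Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. *J. Time Ser. Anal.* 18.
- Hong, Y. (1999). Hypothesis testing in time series via the empirical characteristic function: a generalized spectral density approach. *J. Amer. Statist. Assoc.* 94.
- Hurvich, C. M., Moulines, E. and Soulier, P. (2005). Estimating long memory in volatility. *Econometrica* 73.
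- Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* 28.
- Künsch, H. (1987). Statistical aspects of self-similar processes. *Proc. First World Congress of the Bernoulli Society* 1.
- Lii, K. S. and Rosenblatt, M. (1982). Deconvolution and estimation of transfer function phase and coefficients for non-Gaussian linear processes. *Ann. Statist.* 10.
- Lobato, I. N. (1999). A semiparametric two-step estimator in a multivariate long memory model. *J. Econometrics* 90.
- McCloskey, A. and Perron, P. (2013). Memory parameter estimation in the presence of level shifts and deterministic trends. *Econometric Theory* 29.
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Pumi, G. and Lopes, S. R. C. (2013). A semiparametric estimator for long-range dependent multivariate processes. arXiv:1305.5232.
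- Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18.
- Robinson, P. M. (1995). Gaussian semiparametric estimation of long range dependence. *Ann. Statist.* 23.
- Sela, R. J. and Hurvich, C. M. (2012). The averaged periodogram estimator for a power law in coherency. *J. Time Ser. Anal.* 33.
- Shimotsu, K. (2007). Gaussian semiparametric estimation of multivariate fractionally integrated processes. *J. Econometrics* 137.
- Sun, Y. and Phillips, P. C. B. (2003). Nonlinear log-periodogram regression for perturbed fractional processes. *J. Econometrics* 115.
- Szymanski, G. and Takabatake, T. (2023). Asymptotic efficiency for fractional Brownian motion with general noise. arXiv:2311.18669.
- Tugnait, J. K. and Ye, Y. (1995). Stochastic system identification with noisy input-output measurements using polyspectra. *IEEE Trans. Automat. Control* 40.
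- Velasco, C. and Lobato, I. N. (2018). Frequency domain minimum distance inference for possibly noninvertible and noncausal ARMA models. *Ann. Statist.* 46.
- Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102.
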